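\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\KK{\mathbb{K}}
\def\UU{\mathbb{U}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}

\begin{document}
\title{On a Pathwise Proof of the Limit Theorem\\ for Cusp-type Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic signal with a {\it cusp} at an unknown point is observed in
small white Gaussian noise. Chernoyarov, Dachian and Kutoyants found the limit
distributions and limit moments of the maximum likelihood and Bayesian
estimators of this point, and showed that the Bayesian estimators are
asymptotically efficient. We give a short self-contained proof of their
theorem. For a suitable realization of the noise, the normalized estimators
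converge almost surely and are bounded by one random variable having all
moments. Dominated convergence then takes the place of the general theorems of
Ibragimov and Khasminskii. The argument also covers the misspecified model.
\end{abstract}
\noindent MSC 2020 Classification: 62F12, 62F15, 60G22.

\noindent {\sl Key words}: \textsl{Cusp location, small noise, fractional
Brownian motion, coupling, convergence of moments.}

\section{Introduction}

Suppose that we observe a trajectory $X^T=(X_t,\,0\le t\le T)$ of the process
\begin{equation}
\label{model}
\dd X_t=S(\vartheta,t)\,\dd t+\varepsilon\,\dd W_t,\qquad X_0=0,
\end{equation}
where $W$ is a Wiener process, and the signal $S$ and the noise level
$\varepsilon$ are known. The question is how accurately
$\vartheta\in\Theta=(\alpha,\beta)$ is recovered, as $\varepsilon\to0$, by the
maximum likelihood estimator (MLE) $\hat\vartheta_\varepsilon$ and by the
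Bayesian estimator (BE) $\tilde\vartheta_\varepsilon$.

The error is of order $\varepsilon$ for a smooth signal and of order
$\varepsilon^2$ when $\vartheta$ is the position of a jump \cite{IH81}. A {\it
cusp} $a|t-\vartheta|^\kappa$ with $0<\kappa<\frac12$ lies between these two
cases. It was studied for i.i.d.\ samples in \cite{PR68,IH81}, for Poisson
processes in \cite{D03} and for ergodic diffusions in \cite{DK03}; see the
survey \cite{DKKN18}. For the model \eqref{model}, Chernoyarov, Dachian and
Kutoyants \cite[Theorem 1]{CDK18} proved that
\begin{align*}
\varepsilon^{-\frac{2}{2\kappa+1}}(\hat\vartheta_\varepsilon-\vartheta)
\Longrightarrow\hat\xi,\qquad
\varepsilon^{-\frac{2}{2\kappa+1}}(\tilde\vartheta_\varepsilon-\vartheta)
\Longrightarrow\tilde\xi,
\end{align*}
that all moments converge, and that the BE are asymptotically efficient.
Kordzakhia, Kutoyants, Novikov and Hin \cite{KKNH18} extended the result to
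asymmetric cusps with $|\kappa|<\frac12$ and shortened the treatment of the
finite-dimensional distributions.

Both proofs check the hypotheses of Theorems 1.10.1 and 1.10.2 of \cite{IH81},
and most of the work is inside those theorems. It consists of the tightness of
the likelihood ratio in a function space, a large deviation bound for its
tails, estimates of the denominator and tails of the posterior, and the weak
convergence of integral functionals.

The present work proves the theorem of \cite{CDK18} without this theory. We
realize the noise so that the same fractional Brownian motion (fBm) appears
exactly in the normalized log-likelihood ratio for every $\varepsilon$. One
elementary Gaussian estimate then gives almost sure convergence of this ratio
along a sequence of noise levels, together with the bounds
\begin{align*}
-N-C|u|^{2\kappa+1}\le\ln Z_n(u)\le N-c|u|^{2\kappa+1},
\end{align*}
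where $N$ has all moments and does not depend on $n$. The upper bound controls
the MLE. The two bounds and Jensen's inequality control the BE. Distributions
and moments are therefore obtained in a single step. Beyond basic probability
we use only the formula for the likelihood and Kolmogorov's continuity
criterion. We also prove that the MLE limit is well defined and that
$\Ex\hat\xi^2>\Ex\tilde\xi^2$. This inequality is stated without proof in
\cite{CDK18} and is observed in simulations in \cite{KKNH18}.

Several ingredients come from earlier work. The representation of fBm by the
cusp kernel and the uniqueness of $\hat\xi$ are due to Pflug \cite{P82}.
Bounding the noise by a fraction of the drift plus one random variable is a
device of Kim and Pollard \cite[Lemma 4.1]{KP90}; see also \cite{GS09}.
Exponential moments of $|\tilde\xi|^{2\kappa+1}$ were obtained in \cite{NKL14}.
Lemma~\ref{L1} is Kolmogorov's dyadic argument. The uniqueness part of
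Lemma~\ref{L2} uses the perturbation idea of \cite[Lemma 2.6]{KP90} and
\cite{P14}. The minimax bound is derived from the Bayes risk as in
\cite{IH81,CDK18}.

\section{Main result}

The signal in \eqref{model} is
\begin{align*}
S(\vartheta,t)=a|t-\vartheta|^\kappa+h(\vartheta,t),\qquad
a\ne0,\quad 0<\kappa<\tfrac12,\quad 0<\alpha<\beta<T.
\end{align*}
Here $h(\vartheta,\cdot)\in L_2(0,T)$, and $h$ has a bounded derivative in
$\vartheta$. In particular, $S$ extends continuously to
$\vartheta\in[\alpha,\beta]$. The parameter has to be identifiable:

{\it Condition ${\cal I}$. If $\vartheta\in\Theta$, $\theta\in[\alpha,\beta]$
and $\theta\ne\vartheta$, then $S(\theta,\cdot)\ne S(\vartheta,\cdot)$ in
$L_2(0,T)$.}

This property is used in \cite[Lemma 2]{CDK18}, where it is treated as
automatic. It is indeed automatic when $h$ is smooth in $t$. In general it is
not, and the theorem is false whenever it fails (Remark 2.1), so stating it
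loses no generality.

The likelihood ratio with respect to pure noise is
\begin{align*}
V(\theta,X^T)=\exp\left\{\frac1{\varepsilon^2}\int_0^TS(\theta,t)\,\dd X_t
-\frac1{2\varepsilon^2}\int_0^TS(\theta,t)^2\,\dd t\right\}.
\end{align*}
By Kolmogorov's criterion, a centered Gaussian process $R$ on an interval has a
continuous version if $\Ex(R(u)-R(v))^2\le C|u-v|$ for $|u-v|\le1$. This
applies to all families of Wiener integrals below, and we always take
continuous versions. The MLE $\hat\vartheta_\varepsilon$ is any measurable
point of maximum of $V(\cdot,X^T)$ on $[\alpha,\beta]$. For a continuous
positive prior density $p$ on $\Theta$, the BE is the posterior mean
\begin{align*}
\tilde\vartheta_\varepsilon=
\frac{\int_\Theta\theta\,p(\theta)V(\theta,X^T)\,\dd\theta}
{\int_\Theta p(\theta)V(\theta,X^T)\,\dd\theta}.
\end{align*}

Write $\|\cdot\|$ for the norm in $L_2(\RR)$ and put
\begin{align*}
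H=\kappa+\tfrac12,\qquad g_u(s)=a\left(|s-u|^\kappa-|s|^\kappa\right),\qquad
\Gamma=\|g_1\|\in(0,\infty).
\end{align*}
A shift and a dilation of $s$ give $\|g_u-g_v\|=\Gamma|u-v|^H$. Hence, for a
two-sided Wiener process $B$, the formula
\begin{align*}
G(u)=\Gamma W^H(u)=\int_\RR g_u(s)\,\dd B(s),\qquad u\in\RR,
\end{align*}
defines a standard fBm $W^H$. The limit objects are
\begin{align*}
Z(u)=e^{G(u)-\frac{\Gamma^2}{2}|u|^{2H}},\qquad
\hat\xi=\mathop{\rm argmax}_{u\in\RR}Z(u),\qquad
\tilde\xi=\frac{\int_\RR uZ(u)\,\dd u}{\int_\RR Z(u)\,\dd u}.
\end{align*}
Efficiency refers to the following bound, for any estimators
$\bar\vartheta_\varepsilon$ and any $\vartheta_0\in\Theta$:
\begin{equation}
\label{lb}
\lim_{\delta\to0}\liminf_{\varepsilon\to0}
\sup_{|\vartheta-\vartheta_0|<\delta}\varepsilon^{-2/H}
\Ex_\vartheta(\bar\vartheta_\varepsilon-\vartheta)^2\ge\Ex\tilde\xi^2.
\end{equation}
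Estimators are {\it asymptotically efficient} if, for every $\vartheta_0$, they
give equality in \eqref{lb} with $\lim$ in place of $\liminf$.

\begin{theorem}
\label{T1}
Let condition ${\cal I}$ hold. Then the MLE and BE are consistent,
\begin{align*}
\hat u_\varepsilon:=\frac{\hat\vartheta_\varepsilon-\vartheta}
{\varepsilon^{1/H}}\Longrightarrow\hat\xi,\qquad
\tilde u_\varepsilon:=\frac{\tilde\vartheta_\varepsilon-\vartheta}
{\varepsilon^{1/H}}\Longrightarrow\tilde\xi,
\end{align*}
and for every $q>0$
\begin{align*}
\Ex_\vartheta|\hat u_\varepsilon|^q\longrightarrow\Ex|\hat\xi|^q<\infty,\qquad
\Ex_\vartheta|\tilde u_\varepsilon|^q\longrightarrow\Ex|\tilde\xi|^q<\infty,
\end{align*}
all uniformly in $\vartheta$ on compact subsets of $\Theta$. The bound
\eqref{lb} holds and the BE are asymptotically efficient. The two limit
distributions are different, and in fact $\Ex\hat\xi^2>\Ex\tilde\xi^2$.
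\end{theorem}

{\bf Proof.} We need three lemmas. Let $\|\eta\|_q=(\Ex|\eta|^q)^{1/q}$, and
for a function $R$ on an interval put
\begin{align*}
|R|_*=\sup_u\frac{|R(u)|}{(1+|u|)^{1+\kappa}}.
\end{align*}
The exponent is chosen so that $1<1+\kappa<2H$.

\begin{lemma}
\label{L1}
Let $R$ be a continuous centered Gaussian process on a closed interval
containing $0$, possibly the whole line. Suppose that $R(0)=0$ and
$\Ex(R(u)-R(v))^2\le\sigma^2|u-v|$ for $|u-v|\le1$. Then
$\bigl\||R|_*\bigr\|_q\le C\sigma$ for every $q>2$, where $C$ depends only on
$q$ and $\kappa$.
\end{lemma}
{\bf Proof.} Extend $R$ to $\RR$ by its values at the endpoints. By symmetry it
is enough to consider $u\ge0$. Divide $[k,k+1]$ into $2^l$ equal parts, and let
$D_{k,l}$ be the largest absolute increment of $R$ over one part. Bounding
$D_{k,l}^q$ by the sum of the $q$-th powers of these absolute increments gives
$\|D_{k,l}\|_q\le C\sigma2^{l/q-l/2}$. By binary expansion and continuity,
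$|R(u)-R(k)|\le\sum_{l\ge0}D_{k,l}$ on $[k,k+1]$. Summing over $0\le k\le u$
yields
\begin{align*}
\frac{|R(u)|}{(1+u)^{1+\kappa}}\le
\sum_{k,l\ge0}\frac{D_{k,l}}{(1+k)^{1+\kappa}},
\end{align*}
and Minkowski's inequality finishes the proof. \hfill$\square$

The next lemma concerns only the limit process. Its second assertion is needed
only to show that the two limit laws differ.

\begin{lemma}
\label{L2}
Let $Y(u)=G(u)-b|u|^\rho$ with $b>0$ and $\rho\ge2H$. Almost surely $Y$ has
exactly one point of maximum. With positive probability this point differs from
$\int ue^{Y(u)}\dd u\big/\int e^{Y(u)}\dd u$.
\end{lemma}
{\bf Proof.} Since $2H>1$, the function
\begin{align*}
f(u)=\Ex W^H(u)W^H(1)=\tfrac12\left(|u|^{2H}+1-|u-1|^{2H}\right)
\end{align*}
is continuously differentiable and strictly increasing. Write $Y=y+G(1)f$. The
Gaussian process $y$ is uncorrelated with $G(1)$, hence independent of it. We
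fix $y$ and vary the value $x$ of $G(1)$. As $|G|_*<\infty$ and
$f(u)=O(|u|^{2\kappa})$ at infinity, we have
$y(u)+xf(u)\le C-\frac b2|u|^\rho$, locally uniformly in $x$. So $y+xf$ attains
its maximum, and the mean $m(x)$ of the density proportional to $e^{y+xf}$ is
finite and continuous in $x$.

If $u$ maximizes $y+xf$ and $v$ maximizes $y+x'f$, then
\begin{equation}
\label{mon}
x\,[f(v)-f(u)]\le y(u)-y(v)\le x'\,[f(v)-f(u)].
\end{equation}
For $x<x'$ this forces $u\le v$. Thus the open intervals between the least and
the greatest maximizers are disjoint for different $x$, and only countably many
of them are nonempty. Since $G(1)$ has a density, uniqueness follows.

Suppose that the second assertion is false. Then, for almost every $y$, the
point $m(x)$ maximizes $y+xf$ for almost every $x$, and by continuity for every
$x$. The function $m$ is not constant, because any fixed $u$ is beaten by $u+1$
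for large $x$. So for some $k$ the interval $m([-k,k])$ is nondegenerate, and
on it \eqref{mon} gives $|y(u)-y(v)|\le k|f(u)-f(v)|$. Hence $G$ is Lipschitz
on some interval. This event has probability zero, since at each rational $u$
the quotient $[G(u+\delta)-G(u)]/\delta$ is Gaussian with variance
$\Gamma^2\delta^{2H-2}\to\infty$ as $\delta\downarrow0$. \hfill$\square$

\begin{lemma}
\label{L3}
Let $\KK\subset\Theta$ be compact, and let the prior $p$ be any probability
density on $\Theta$ that is continuous and positive in a neighborhood of $\KK$.
For every continuous function $F$ on $\RR^2$ of at most polynomial growth,
\begin{align*}
\Ex_\vartheta F(\hat u_\varepsilon,\tilde u_\varepsilon)\longrightarrow
\Ex F(\hat\xi,\tilde\xi)\in\RR\qquad\text{uniformly in }\vartheta\in\KK.
\end{align*}
\end{lemma}
{\bf Proof.} Take noise levels $\varepsilon_n\to0$ and true values
$\vartheta_n\in\KK$, and put $\varphi_n=\varepsilon_n^{1/H}$. It suffices to
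prove convergence along a subsequence of each such sequence. So we may assume
that
\begin{align*}
\vartheta_n\to\vartheta_*\in\KK,\qquad\sum_n\varphi_n^{1-H}<\infty.
\end{align*}
Denote the normalized errors by $\hat u_n,\tilde u_n$, and set
\begin{align*}
Z_n(u)=\frac{V(\vartheta_n+\varphi_nu,X^T)}{V(\vartheta_n,X^T)},\qquad
u\in\UU_n=\left[\frac{\alpha-\vartheta_n}{\varphi_n},
\frac{\beta-\vartheta_n}{\varphi_n}\right].
\end{align*}
Every bounded set lies in $\UU_n$ for large $n$. The constants below are
nonrandom and do not depend on $n$.

{\it Step 1: one fBm for all $n$.} Put $S(\theta,t)=0$ for $t\notin[0,T]$, and
write $S(\theta,t)=a|t-\theta|^\kappa+r(\theta,t)$ for all $t\in\RR$. The
$\theta$-derivative of $r$ is bounded for $t\in[0,T]$. For other $t$ its
modulus is at most $|a|\,{\rm dist}(t,\Theta)^{\kappa-1}$, which is square
integrable outside $[0,T]$. Therefore
\begin{equation}
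\label{lip}
\|r(\theta,\cdot)-r(\vartheta,\cdot)\|\le L|\theta-\vartheta|,\qquad
\theta,\vartheta\in[\alpha,\beta].
\end{equation}
The rescaled remainders
\begin{align*}
r_{n,u}(s)=\varphi_n^{-\kappa}\left[
r(\vartheta_n+\varphi_nu,\vartheta_n+\varphi_ns)
-r(\vartheta_n,\vartheta_n+\varphi_ns)\right]
\end{align*}
thus satisfy $r_{n,0}=0$ and $\|r_{n,u}-r_{n,v}\|\le L\varphi_n^{1-H}|u-v|$.

The law of the estimators does not depend on which Wiener process drives
\eqref{model}. In the $n$-th experiment we choose
\begin{equation}
\label{coup}
W_t=\sqrt{\varphi_n}\left[B\left(\frac{t-\vartheta_n}{\varphi_n}\right)
-B\left(\frac{-\vartheta_n}{\varphi_n}\right)\right].
\end{equation}
The substitution $t=\vartheta_n+\varphi_ns$ gives the exact identity
\begin{equation}
\label{id}
\ln Z_n(u)=G(u)+R_n(u)-\tfrac12\|g_u+r_{n,u}\|^2,\qquad
R_n(u)=\int_\RR r_{n,u}\,\dd B.
\end{equation}
Apply Lemma~\ref{L1} to $G$ with $\sigma=\Gamma$ and to $R_n$ with
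$\sigma=L\varphi_n^{1-H}$. It shows that
\begin{align*}
N_0=|G|_*+\sum_n|R_n|_*
\end{align*}
has all moments. In particular $|R_n|_*\to0$ a.s., and so almost surely
\begin{equation}
\label{conv}
Z_n\longrightarrow Z\qquad\text{uniformly on bounded sets.}
\end{equation}

{\it Step 2: one envelope for all $n$.} By \eqref{lip}, the ratio
$\|S(\theta,\cdot)-S(\vartheta,\cdot)\|/|\theta-\vartheta|^H$ differs from
$\Gamma$ by at most $L|\theta-\vartheta|^{1-H}$. With the value $\Gamma$ on the
diagonal, it is continuous on the compact set $[\alpha,\beta]\times\KK$, and it
is positive by ${\cal I}$. After rescaling, this gives constants $c,C>0$ such
that
\begin{align*}
6c|u|^{2H}\le\|g_u+r_{n,u}\|^2\le C|u|^{2H},\qquad u\in\UU_n.
\end{align*}
By Young's inequality,
\begin{align*}
|G(u)+R_n(u)|\le N_0(1+|u|)^{1+\kappa}\le N+c|u|^{2H},
\end{align*}
where $N=C'(1+N_0^{2H/\kappa})$ has all moments. Put
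$\psi(u)=e^{-c|u|^{2H}}$. Then \eqref{id} gives, for a constant $A\ge1$,
\begin{equation}
\label{env}
e^{-N}\psi(u)^A\le Z_n(u)\le e^N\psi(u)^2,\qquad u\in\UU_n.
\end{equation}
In the next two steps we fix an outcome for which \eqref{conv} and \eqref{env}
hold and $Z$ has a unique maximizer (Lemma~\ref{L2}).

{\it Step 3: the MLE.} Since $Z_n(\hat u_n)\ge Z_n(0)=1$, the upper bound in
\eqref{env} gives
\begin{equation}
\label{mle}
2c|\hat u_n|^{2H}\le N.
\end{equation}
By \eqref{conv}, every limit point of the bounded sequence $\hat u_n$ maximizes
$Z$. Hence $\hat u_n\to\hat\xi$.

{\it Step 4: the BE.} Put $p_n(u)=p(\vartheta_n+\varphi_nu)$, and extend $p_n$
and $Z_n$ by zero outside $\UU_n$. Then
\begin{equation}
\label{prior}
\int_\RR|p_n(u)-p(\vartheta_*)|\,\psi(u)\,\dd u\longrightarrow0.
\end{equation}
Indeed, choose $d>0$ so that $p$ is bounded within distance $d$ of $\KK$. On
$|u|\le d/\varphi_n$ dominated convergence applies. On the complement the
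integral of $\psi$ tends to zero, and that of $p_n\psi$ is at most
$\psi(d/\varphi_n)/\varphi_n\to0$.

As $(1+|u|)Z_n(u)\le Ce^N\psi(u)$, relations \eqref{prior}, \eqref{conv} and
dominated convergence give
\begin{align*}
\tilde u_n=\frac{\int uZ_np_n\,\dd u}{\int Z_np_n\,\dd u}\longrightarrow
\frac{p(\vartheta_*)\int uZ\,\dd u}{p(\vartheta_*)\int Z\,\dd u}=\tilde\xi.
\end{align*}
The function $1/\psi$ is convex. By Jensen's inequality and \eqref{env},
\begin{equation}
\label{be}
e^{c|\tilde u_n|^{2H}}\le
\frac{\int\psi^{-1}Z_np_n\,\dd u}{\int Z_np_n\,\dd u}\le
e^{2N}\frac{\int\psi\,p_n\,\dd u}{\int\psi^Ap_n\,\dd u}\le Ce^{2N},
\end{equation}
because the last ratio is nonrandom and has a finite limit by \eqref{prior}.

We have shown that $(\hat u_n,\tilde u_n)\to(\hat\xi,\tilde\xi)$ almost surely.
By \eqref{mle} and \eqref{be}, $|\hat u_n|+|\tilde u_n|\le C(1+N)$. Since $N$
has all moments, dominated convergence proves the lemma. \hfill$\square$

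Lemma~\ref{L3} contains the convergence of distributions and moments, and hence
consistency. For the remaining assertions, take
$J=(\vartheta_0-\delta,\vartheta_0+\delta)$ with closure in $\Theta$. Let
$u^J_\varepsilon$ be the normalized error of the BE for the uniform prior on
$J$, and let $\bar u_\varepsilon$ be that of an arbitrary estimator. A
posterior mean is an orthogonal projection, so
\begin{equation}
\label{pyth}
\frac1{2\delta}\int_J\Ex_\vartheta\bar u_\varepsilon^2\,\dd\vartheta=
\frac1{2\delta}\int_J\Ex_\vartheta\left[(u^J_\varepsilon)^2
+(\bar u_\varepsilon-u^J_\varepsilon)^2\right]\dd\vartheta.
\end{equation}
Lemma~\ref{L3} applies to this prior at each $\vartheta\in J$. Dropping the
last square and using Fatou's lemma, we obtain \eqref{lb}. For the original
prior $p$, Lemma~\ref{L3} with $\KK=\bar J$ gives
$\sup_{\vartheta\in J}\Ex_\vartheta\tilde u_\varepsilon^2\to\Ex\tilde\xi^2$, so
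the BE are asymptotically efficient. Finally, take
$\bar u_\varepsilon=\hat u_\varepsilon$ in \eqref{pyth}. The left side tends to
$\Ex\hat\xi^2$ by uniform convergence on $\bar J$. Fatou's lemma and
Lemmas~\ref{L3} and \ref{L2} then give
\begin{align*}
\Ex\hat\xi^2\ge\Ex\tilde\xi^2+\Ex(\hat\xi-\tilde\xi)^2>\Ex\tilde\xi^2.
\end{align*}
Theorem~\ref{T1} is proved. \hfill$\square$

{\bf Remark 2.1.} This remark on condition ${\cal I}$ is not used in the proof.
The condition holds if each $h(\theta,\cdot)$, $\theta\in[\alpha,\beta]$, is
H\"older of order greater than $\kappa$. Indeed, $\theta$ is then the only
point near which $S(\theta,\cdot)$ is not H\"older of such an order. Smoothness
in $\theta$ alone is not enough: the function
\begin{align*}
h(\theta,t)=a\,\frac{\theta-\vartheta_1}{\vartheta_2-\vartheta_1}
\left(|t-\vartheta_1|^\kappa-|t-\vartheta_2|^\kappa\right)
\end{align*}
gives $S(\vartheta_1,\cdot)=S(\vartheta_2,\cdot)$.

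The condition is necessary for the theorem. If two points of $\Theta$ give the
same signal, no estimator is consistent. Suppose instead that the true value
$\vartheta$ gives the same signal as an endpoint, say $\alpha$. Put
$\alpha_n=\alpha+\varphi_n$ and
$e_n=[S(\alpha_n,\cdot)-S(\alpha,\cdot)]/\varepsilon_n$. By \eqref{lip},
$\|e_n\|\to\Gamma$ and the mass of $e_n^2$ concentrates at $t=\alpha$. Adding
$\lambda e_n\,\dd t$ to $\dd W_t$ therefore produces contiguous laws. It raises
the tight variable $\ln[V(\alpha_n,X^T)/V(\vartheta,X^T)]$ by
$\lambda\Gamma^2+o(1)$, and it changes $\ln Z_n$ by $o(1)$ uniformly on bounded
sets. Now \eqref{conv} does not use ${\cal I}$, and $\sup Z<\infty$. So for a
large fixed $\lambda$ the new laws satisfy
$\limsup_n\Pb(|\hat u_n|\le x)\le\frac12$ for every $x$. By contiguity,
$\hat u_n$ is not tight under the original laws either.

\section{Misspecification}

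The second problem of \cite{CDK18} can be handled in the same way. Now the
likelihood $V$ is built from the signal $M(\theta,t)=a|t-\theta|^\kappa$, while
the observations are $\dd X_t=S_0(t)\,\dd t+\varepsilon\,\dd W_t$ with
$S_0\in L_2(0,T)$. Put
\begin{align*}
\Phi(\theta)=\int_0^T[M(\theta,t)-S_0(t)]^2\,\dd t.
\end{align*}

{\it Condition ${\cal M}$. The function $\Phi$ has a unique minimizer
$\hat\vartheta$ on $[\alpha,\beta]$. This point lies in $\Theta$, and
$\gamma=\Phi''(\hat\vartheta)$ exists and is positive.}

Let $\hat\zeta$ be the maximizer of $\Gamma W^H(u)-\gamma u^2/4$, which is
unique by Lemma~\ref{L2}. The following is Theorem 2 of \cite{CDK18}. The arXiv
version writes $a$ for the coefficient of $W^H$; for a standard fBm this
coefficient is $\Gamma$.

\begin{theorem}
\label{T2}
Under condition ${\cal M}$, the maximizer $\hat\vartheta_\varepsilon$ of $V$
satisfies
\begin{align*}
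\varepsilon^{-\frac2{3-2\kappa}}(\hat\vartheta_\varepsilon-\hat\vartheta)
\Longrightarrow\hat\zeta,
\end{align*}
and its absolute moments of every order $q>0$, so normalized, converge to those
of $\hat\zeta$.
\end{theorem}
{\bf Proof.} Put $\varphi_n=\varepsilon_n^{2/(3-2\kappa)}$, so that
$\varepsilon_n\varphi_n^H=\varphi_n^2$. As before, we may assume that
$\sum_n\varphi_n^{1-H}<\infty$. Use \eqref{coup} with
$\vartheta_n=\hat\vartheta$, and define $Z_n$, $R_n$ and $N_0$ as above, with
$h=0$. Then
\begin{align*}
Y_n(u):=\frac{\varepsilon_n^2}{\varphi_n^2}\ln Z_n(u)=G(u)+R_n(u)
-\frac{\Phi(\hat\vartheta+\varphi_nu)-\Phi(\hat\vartheta)}{2\varphi_n^2}.
\end{align*}
Almost surely $Y_n(u)\to G(u)-\gamma u^2/4$ uniformly on bounded sets.
Condition ${\cal M}$ and compactness give
$\Phi(\theta)-\Phi(\hat\vartheta)\ge4c(\theta-\hat\vartheta)^2$ for some $c>0$.
By Young's inequality, $Y_n(u)\le N-cu^2$, where $N$ has all moments and does
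not depend on $n$. As in Step 3, the normalized errors satisfy
$c\hat u_n^2\le N$ and $\hat u_n\to\hat\zeta$ almost surely. Dominated
convergence completes the proof. \hfill$\square$

\end{document}
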